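\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ME}{\mathbb{E}^{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathbf{C}}

\title{A Short Proof of the Linear Majorant Characterization for
Two-Regime Optimal Switching of One-Dimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of Egami's characterization of the value functions
of a two-regime switching problem as smallest linear majorants. The
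regimes are regular diffusions with natural boundaries and may have
different dynamics. The reward is continuous and integrable, and the
switching costs are continuous and nonnegative with positive sum. Waiting
for the exit from an interval shows that each transformed value function
is concave. Conditioning at the first switch shows that it lies below
every nonnegative line that lies above its obstacle. If the switching
regions are nonempty, the closing region lies to the left of the opening
region, and Egami's boundary conditions hold, the characterization follows
from these two facts by plane geometry. The majorants have to be taken
over half-lines, a correction that we show is necessary. The proof uses
neither value iteration nor the theory of optimal stopping.
\end{abstract}

\section{Introduction}
Optimal switching is the standard model for a decision that can be
reversed at a cost. A firm watches a price, opens a plant when the price
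is favorable, closes it when it is not, and pays for each change. One
wants to know the value of the plant and when to act.

The model goes back to \citet{BS1985} and \citet{D1989}. Solutions by
verification were given by \citet{BO1994} for resource extraction, by
\citet{JZ2010} for a general diffusion that does not depend on the regime,
and by \citet{XY2026} for a controlled Ornstein--Uhlenbeck process.
\citet{P2007} uses viscosity solutions. \citet{E2007} proposed a geometric
description: after a change of coordinates, each value function is the
smallest linear majorant of an explicit function that involves the slope
of the other, and connected continuation regions are given by two
thresholds. This result, his Propositions 2.2 and 2.3, is our subject.

The existing arguments pass through optimal stopping. Egami identifies the
problem with at most $n$ switches with $n$ nested stopping problems, lets
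$n\to\infty$, and applies the theory of \citet{DK2003} to the limit.
\citet{BE2010}, the closest later work, carry out this program with
essential suprema under linear growth conditions; their threshold formulas
are for regimes with the same dynamics. \citet{C2014} avoids the iteration
in a general Markov setting. He assumes that the value function is finite
and measurable, and proves superharmonicity by an essential supremum
argument. Harmonicity in the continuation region then comes from a limit
of approximate stopping regions, under further semicontinuity and
integrability conditions.

Our proof works with the value function itself and has two probabilistic
steps. First, the controller may wait until the state leaves an interval.
There are only two exit points, so only two nearly optimal strategies have
to be chosen, and no selection problem arises. This gives concavity, and
with it continuity. Second, a nonnegative line above the reward for
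switching at once bounds the payoff of every strategy, as one sees by
conditioning at the first switch. Later switches are never examined, so
there is no limit in the number of switches to justify, and no growth
condition is needed.

The ingredients have well-known sources. The link between exit from
intervals and concavity is in \citet{DY1969}, and the coordinates are
those of \citet{DK2003}. Bounding a stopping problem by single harmonic
functions is the method of \citet{BL1997} and \citet{CI2011}. The
conditioning is the easy half of dynamic programming; see \citet{CTT2016}.
Our contribution is to observe that these ingredients, applied directly to
the switching problem, make the rest of the machinery unnecessary.

Read literally, Egami's statement needs three qualifications. The
switching regions must be nonempty and ordered; his derivation presupposes
the stronger property that they are half-lines. The majorants must be
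taken over half-lines, as in his examples. Finally, a slope is zero when
it is optimal never to switch. We show by examples that none of the three
can be omitted. His recursive scheme, and his discussion of nonzero
boundary limits, are neither used nor reproved here.

Section \ref{subsec:value} contains the two steps and their geometric
consequences. Section \ref{subsec:main} deduces the main result, and
Section \ref{subsec:times} treats the switching times. Section
\ref{sec:example} gives examples, and Section \ref{sec:last} an extension
to absorbing boundaries. The appendix collects the basic facts on
diffusions and stopping times that we use.

\section{Optimal Switching Problems}
Let $B$ be a standard Brownian motion with augmented natural filtration
$(\F_t)$, and let $\I=(c,d)\subseteq\R$. For $i=0$ (closed) and $i=1$
(open), let $\mu_i,\sigma_i$ be Borel functions such that
\begin{equation}\label{eq:sde}
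dX^i_t=\mu_i(X^i_t)\,dt+\sigma_i(X^i_t)\,dB_t,\qquad X_0^i=x\in\I,
\end{equation}
has a pathwise unique strong solution, which is a regular diffusion on
$\I$ with natural boundaries.

A \emph{strategy} $w$ is a sequence of stopping times
$0=\theta_0\le\theta_1\le\theta_2\le\cdots\le\infty$ with
$\theta_n\to\infty$ a.s. Given the initial regime $\zeta_0=i$, put
$\zeta_n=1-\zeta_{n-1}$. On $[\theta_n,\theta_{n+1})$ the regime is
$Z_t=\zeta_n$, and the continuous state process $X$ follows the
corresponding equation (\ref{eq:sde}). For a discount rate $\alpha>0$, set
\begin{equation}\label{eq:problem}
J_i^w(x)\triangleq\ME\Big[\int_0^\infty e^{-\alpha s}f(X_s,Z_s)\,ds
-\sum_{n\ge1}e^{-\alpha\theta_n}H(X_{\theta_n},\zeta_n)\Big],
\qquad v_i(x)\triangleq\sup_wJ_i^w(x).
\end{equation}
A discounted term at an infinite time is zero. We assume that $f$ and $H$
are continuous, that $H\ge0$ and $H(\cdot,0)+H(\cdot,1)>0$, and that
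\begin{equation}\label{eq:f}
\ME\int_0^\infty e^{-\alpha s}|f(X_s,Z_s)|\,ds<\infty
\qquad\text{for all $x$, $i$ and $w$.}
\end{equation}
This is the model of \citet{E2007}, with $f$ allowed to depend on the
regime as in his examples. Permitting simultaneous switches does not
change $v_i$, because cancelling them in pairs cannot lower the payoff.

Let $g_i$ be the payoff of never switching from regime $i$. It is
continuous by Proposition \ref{prop:A2}. Define
\[
u_i\triangleq v_i-g_i,\qquad
K_i\triangleq g_{1-i}-g_i-H(\cdot,1-i),\qquad
\rho_i\triangleq u_{1-i}+K_i .
\]
We call $\rho_i$ the \emph{obstacle}. The controller may switch at once or
never, so
\begin{equation}\label{eq:obstacle}
u_i\ge\rho_i^+ .
\end{equation}
The switching and continuation regions are
\[
\Gamma_i\triangleq\{u_i=\rho_i\}=\{v_i=v_{1-i}-H(\cdot,1-i)\},\qquad
\C_i\triangleq\I\setminus\Gamma_i .
\]

Let $\psi_i$ and $\varphi_i$ be the increasing and decreasing fundamental
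solutions for $X^i$; see (\ref{eq:hit}). The functions
$F_i\triangleq\psi_i/\varphi_i$ and $G_i\triangleq-\varphi_i/\psi_i$ map
$\I$ increasingly onto $(0,\infty)$ and $(-\infty,0)$. A \emph{line} for
regime $i$ is a function $h=p\psi_i+q\varphi_i$ with $p,q\in\R$. It is
linear in either coordinate:
\[
h/\varphi_i=pF_i+q,\qquad h/\psi_i=p-qG_i .
\]
Exactly one line takes prescribed values at two given points, and a line
is nonnegative on $\I$ if and only if $p,q\ge0$.

\subsection{Characterization of the value functions}\label{subsec:value}
In this subsection $i$ is fixed, and all lines are lines for regime $i$.

\begin{lemma}\label{lem:wait}
The function $u_i$ is finite, and $(u_i/\varphi_i)\circ F_i^{-1}$ is
concave on $(0,\infty)$.
\end{lemma}
\begin{proof}
Suppose that $v_i(x)=\infty$, and let $\tau$ be the first visit of $X^i$
to $x$ after time $1$. The event $\{\tau<\infty\}$ is not null and $B_1$
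has no atoms, so this event splits into non-null events
$A_1,A_2,\ldots\in\F_\tau$. Wait until $\tau$, and on $A_n$ continue with
a strategy whose payoff from $x$ is at least $1/\ME[e^{-\alpha\tau};A_n]$
(Proposition \ref{prop:A3}(a)). Since $H\ge0$, each $A_n$ contributes at
least $1$ to the expectation in (\ref{eq:f}), a contradiction.

Now let $l<x<r$ be points of $\I$, and let $\tau$ be the exit time of
$X^i$ from $(l,r)$. Wait until $\tau$, and continue with an
$\varepsilon$-optimal strategy for $l$ or for $r$, according to the exit
point. As $\varepsilon\downarrow0$ we get
\[
v_i(x)\ge\ME\Big[\int_0^\tau e^{-\alpha s}f(X^i_s,i)\,ds
+e^{-\alpha\tau}v_i(X^i_\tau)\Big].
\]
The function $g_i$ satisfies this with equality, by (\ref{eq:g}). Let $h$
be the line that meets $u_i$ at $l$ and $r$. Subtracting and using
Proposition \ref{prop:A1}(a), we obtain
\[
u_i(x)\ge\ME[e^{-\alpha\tau}u_i(X^i_\tau)]
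=\ME[e^{-\alpha\tau}h(X^i_\tau)]=h(x).
\]
Thus the transformed function lies above its chords.
\end{proof}

The elementary properties of a nonnegative concave function on
$(0,\infty)$ translate as follows.
\begin{itemize}
\item[(C1)] $u_i$ is continuous, $u_i/\varphi_i$ is nondecreasing, and
$u_i/\psi_i$ is nonincreasing.
\item[(C2)] For each $x\in\I$ there is a line $h\ge u_i$ with
$h(x)=u_i(x)$.
\item[(C3)] The line that meets $u_i$ at $l<r$ is at most $u_i$ on $[l,r]$
and at least $u_i$ elsewhere.
\end{itemize}
In particular both obstacles are continuous, so $\Gamma_0$ and $\Gamma_1$
are closed in $\I$. They are disjoint, because a common point would
satisfy $H(x,0)+H(x,1)=0$.

\begin{lemma}\label{lem:switch}
If a nonnegative line majorizes $\rho_i$ on $\I$, then it majorizes $u_i$.
\end{lemma}
\begin{proof}
Let $w$ be a strategy and $\theta=\theta_1$. On $\{\theta<\infty\}$, let
$\Pi$ be the payoff collected after the first switch, discounted to time
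$\theta$. The Brownian motion $B'=B_{\theta+\cdot}-B_\theta$ is
independent of $\F_\theta$. When the path up to $\theta$ is held fixed,
the remaining switches form a strategy for $B'$, and $\Pi$ is its payoff
from $X^i_\theta$ in regime $1-i$ (Proposition \ref{prop:A3}(b)). By
Fubini's theorem, $\ME[\Pi\mid\F_\theta]\le v_{1-i}(X^i_\theta)$. Since
$v_{1-i}-H(\cdot,1-i)=g_i+\rho_i$, this and (\ref{eq:g}) give
\[
J_i^w(x)\le\ME\Big[\int_0^\theta e^{-\alpha s}f(X_s^i,i)\,ds
+e^{-\alpha\theta}(g_i+\rho_i)(X^i_\theta)\Big]
=g_i(x)+\ME[e^{-\alpha\theta}\rho_i(X^i_\theta)].
\]
For a nonnegative line $h\ge\rho_i$, Proposition \ref{prop:A1}(b) now
yields
\begin{equation}\label{eq:first}
J_i^w(x)-g_i(x)\le\ME[e^{-\alpha\theta}\rho_i(X^i_\theta)]
\le\ME[e^{-\alpha\theta}h(X^i_\theta)]\le h(x).
\end{equation}
All positive parts here are integrable, by (\ref{eq:f}) and the last
inequality. Take the supremum over $w$.
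\end{proof}

The rest of the proof of the main result uses no probability.

\begin{proposition}\label{prop:envelope}
Under the standing assumptions of this section, the following hold.
\begin{itemize}
\item[(a)] $u_i$ is the pointwise minimum of the nonnegative lines that
majorize $\rho_i$ on $\I$.
\item[(b)] On each component of $\C_i$, $u_i$ coincides with one line, and
this line majorizes $u_i$ on $\I$.
\item[(c)] $\displaystyle
\lim_{x\downarrow c}\frac{u_i(x)}{\varphi_i(x)}
=\limsup_{x\downarrow c}\frac{\rho_i^+(x)}{\varphi_i(x)}$\quad and\quad
$\displaystyle\lim_{x\uparrow d}\frac{u_i(x)}{\psi_i(x)}
=\limsup_{x\uparrow d}\frac{\rho_i^+(x)}{\psi_i(x)}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Combine Lemma \ref{lem:switch}, (C2) and (\ref{eq:obstacle}).

(b) Given $x\in\C_i$, choose by continuity $l<x<r$ such that
$\rho_i/\varphi_i<u_i(l)/\varphi_i(l)$ on $[l,r]$. Let $h$ be the line
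that meets $u_i$ at $l$ and $r$. On $[l,r]$ we have
$h/\varphi_i\ge u_i(l)/\varphi_i(l)$ by (C1), so $h\ge\rho_i^+$. Elsewhere
$h\ge u_i\ge\rho_i^+$ by (C3). Lemma \ref{lem:switch} gives $h\ge u_i$ on
$\I$, and then (C3) gives $h=u_i$ on $[l,r]$. Two lines that agree on an
interval are equal, so one line serves for the whole component.

(c) The first limit exists by (C1), and it is at least the upper limit by
(\ref{eq:obstacle}). Let $q$ exceed that upper limit, and choose $z$ with
$\rho_i\le q\varphi_i$ on $(c,z]$. On $[z,d)$ we have
$\rho_i\le u_i\le p\psi_i$ with $p=u_i(z)/\psi_i(z)$, by (C1). Lemma
\ref{lem:switch} gives $u_i\le p\psi_i+q\varphi_i$, so the first limit is
at most $q$. For the second, exchange the roles of $\psi_i$ and
$\varphi_i$ and of the two boundaries.
\end{proof}

\subsection{The smallest linear majorants}\label{subsec:main}
We call the switching regions \emph{ordered} if both are nonempty and
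$\Gamma_1$ lies to the left of $\Gamma_0$. They need not be intervals. As
they are closed and disjoint, we then have
\[
a^*\triangleq\max\Gamma_1<b^*\triangleq\min\Gamma_0 .
\]
Apply Proposition \ref{prop:envelope}(b) to the components $(c,b^*)$ of
$\C_0$ and $(a^*,d)$ of $\C_1$. It gives unique constants
$\beta_0\ge0\ge\beta_1$ and $d_0,d_1\ge0$ such that
\begin{equation}\label{eq:lines}
\begin{aligned}
u_0&\le\beta_0\psi_0+d_0\varphi_0&&\text{on $\I$, with equality on $(c,b^*]$},\\
u_1&\le-\beta_1\varphi_1+d_1\psi_1&&\text{on $\I$, with equality on $[a^*,d)$}.
\end{aligned}
\end{equation}
Following \citet{E2007}, put
\begin{align*}
r_0&\triangleq K_0-\beta_1\varphi_1,&
R_0&\triangleq\frac{r_0}{\varphi_0}\circ F_0^{-1},&
W_0&\triangleq\frac{u_0}{\varphi_0}\circ F_0^{-1},&
l_c&\triangleq\limsup_{x\downarrow c}\frac{r_0^+(x)}{\varphi_0(x)},\\
r_1&\triangleq K_1+\beta_0\psi_0,&
R_1&\triangleq\frac{r_1}{\psi_1}\circ G_1^{-1},&
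W_1&\triangleq\frac{u_1}{\psi_1}\circ G_1^{-1},&
l_d&\triangleq\limsup_{x\uparrow d}\frac{r_1^+(x)}{\psi_1(x)}.
\end{align*}
Below, a \emph{linear majorant} is an affine majorant that is nonnegative
on the whole transformed space. The next two propositions are the main
result.

\begin{proposition}\label{prop:main}
Suppose that the switching regions are ordered and that $l_c=l_d=0$.
\begin{itemize}
\item[(a)] $W_0$ is the pointwise minimum of the linear majorants of $R_0$
on $[F_0(a^*),\infty)$. The function $\beta_0y$ is one of them, and
$W_0(y)=\beta_0y$ for $0<y\le F_0(b^*)$.
\item[(b)] $W_1$ is the pointwise minimum of the linear majorants of $R_1$
on $(-\infty,G_1(b^*)]$. The function $\beta_1y$ is one of them, and
$W_1(y)=\beta_1y$ for $G_1(a^*)\le y<0$.
\item[(c)] The switching regions are the contact sets
\begin{align*}
\Gamma_0&=\{x\in[a^*,d):W_0(F_0(x))=R_0(F_0(x))\},\\
\Gamma_1&=\{x\in(c,b^*]:W_1(G_1(x))=R_1(G_1(x))\}.
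\end{align*}
\item[(d)] $\beta_0>0$ unless $v_0\equiv g_0$, and $\beta_1<0$ unless
$v_1\equiv g_1$.
\end{itemize}
\end{proposition}
\begin{proof}
By (\ref{eq:lines}), $\rho_0\le r_0+d_1\psi_1$ on $\I$. Since
$\psi_1/\varphi_0\to0$ at $c$, Proposition \ref{prop:envelope}(c) gives
$d_0\le l_c=0$. In the same way $d_1=0$. Hence $\rho_0=r_0$ on $[a^*,d)$
and $\rho_1=r_1$ on $(c,b^*]$. These intervals contain $\Gamma_0$ and
$\Gamma_1$ respectively, which proves (c). Part (d) follows from
$0\le u_0\le\beta_0\psi_0$ and $0\le u_1\le-\beta_1\varphi_1$.

Let $h$ be a nonnegative line for regime $0$ with $h\ge r_0=\rho_0$ on
$[a^*,d)$. Since $b^*\in\Gamma_0$, we have
$h(b^*)\ge u_0(b^*)=\beta_0\psi_0(b^*)$. The ratio $h/\psi_0$ is
nonincreasing, so $h\ge\beta_0\psi_0=u_0\ge\rho_0$ on $(c,b^*]$. Thus a
nonnegative line majorizes $r_0$ on $[a^*,d)$ if and only if it majorizes
$\rho_0$ on $\I$. Now (a) is Proposition \ref{prop:envelope}(a) together
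with (\ref{eq:lines}), written in the coordinate $F_0$. Part (b) is
symmetric.
\end{proof}

\begin{proposition}\label{prop:threshold}
Suppose that $\C_0$ and $\C_1$ are connected and that neither is all of
$\I$. Then, after exchanging the names of the regimes if necessary,
$\C_0=(c,b^*)$ and $\C_1=(a^*,d)$ with $c<a^*<b^*<d$. If moreover
$l_c=l_d=0$, then with $\hat v_0\triangleq g_0+\beta_0\psi_0$ and
$\hat v_1\triangleq g_1-\beta_1\varphi_1$,
\[
v_0(x)=\begin{cases}\hat v_0(x),&x<b^*,\\
\hat v_1(x)-H(x,1),&x\ge b^*,\end{cases}
\qquad
v_1(x)=\begin{cases}\hat v_0(x)-H(x,0),&x\le a^*,\\
\hat v_1(x),&x>a^*.\end{cases}
\]
\end{proposition}
\begin{proof}
The sets $\C_0$ and $\C_1$ are proper open subintervals of $\I$, and they
cover $\I$ because $\Gamma_0\cap\Gamma_1=\emptyset$. So one reaches $c$,
the other reaches $d$, and they overlap. In particular the switching
regions are ordered. Proposition \ref{prop:main} gives $v_i=\hat v_i$ on
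$\C_i$, while $v_i=v_{1-i}-H(\cdot,1-i)$ on $\Gamma_i\subseteq\C_{1-i}$.
\end{proof}

\begin{remark}
(a) The condition $l_c=l_d=0$ served only to show that $d_0=d_1=0$. It can
be dropped if $f$ is bounded, since $u_0$ and $u_1$ are then bounded.

(b) The degenerate cases excluded above do occur. Let $\I=\R$ and $f=0$,
so that $v_0=v_1=0$. If $H\equiv1$, both switching regions are empty. If
$H(x,0)=(1+x)^+$ and $H(x,1)=(1-x)^+$, then $\Gamma_1=(-\infty,-1]$,
$\Gamma_0=[1,\infty)$ and $l_c=l_d=0$, but $\beta_0=\beta_1=0$.
\end{remark}

The slopes can be computed from the data without iteration. The quotients
below are the usual coefficients in the payoff of a two-threshold policy,
as in \citet[Proposition 2.7]{XY2026}. Direct maximization over the two
thresholds is used by \citet{S2006}.

\begin{coro}\label{cor:slopes}
Under the hypotheses of Proposition \ref{prop:main}, with
$D(a,b)\triangleq\psi_0(b)\varphi_1(a)-\psi_0(a)\varphi_1(b)$,
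\[
\beta_0=\max_{a<b}\frac{K_0(b)\varphi_1(a)+K_1(a)\varphi_1(b)}{D(a,b)},
\qquad
-\beta_1=\max_{a<b}\frac{K_0(b)\psi_0(a)+K_1(a)\psi_0(b)}{D(a,b)},
\]
and both maxima are attained at $(a^*,b^*)$.
\end{coro}
\begin{proof}
For $a<b$ in $\I$ we have $D(a,b)>0$. Put $p=u_0(b)/\psi_0(b)\le\beta_0$
and $q=u_1(a)/\varphi_1(a)\le-\beta_1$. By (\ref{eq:obstacle}) and (C1),
\[
p\psi_0(b)-q\varphi_1(b)\ge K_0(b),\qquad
q\varphi_1(a)-p\psi_0(a)\ge K_1(a).
\]
Eliminating $q$ shows that $p$ is at least the first quotient, and
eliminating $p$ shows that $q$ is at least the second. At $(a^*,b^*)$ all
these inequalities are equalities.
\end{proof}

\subsection{Characterization of switching times}\label{subsec:times}
In \citet{E2007}, the optimality of exit times is a step toward the main
result. Here it is a consequence.

\begin{proposition}\label{prop:times}
\begin{itemize}
\item[(a)] Suppose that an optimal strategy exists from $x$ in regime $i$.
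Then the exit time $\tau$ of $X^i$ from $\C_i$ is an optimal time for the
first switch, in the sense that
\begin{equation}\label{eq:exit}
v_i(x)=\ME\Big[\int_0^\tau e^{-\alpha s}f(X^i_s,i)\,ds
+e^{-\alpha\tau}\big(v_{1-i}(X^i_\tau)-H(X^i_\tau,1-i)\big)\Big].
\end{equation}
\item[(b)] Under all the hypotheses of Proposition \ref{prop:threshold},
it is optimal to open as soon as $X\ge b^*$ and to close as soon as
$X\le a^*$.
\end{itemize}
\end{proposition}
\begin{proof}
Equation (\ref{eq:exit}) is trivial on $\Gamma_i$. Let $x$ lie in a
component $(l,r)$ of $\C_i$, on which $u_i$ equals the line
$h=p\psi_i+q\varphi_i$. By (\ref{eq:g}), equation (\ref{eq:exit}) says
that $h(x)=\ME[e^{-\alpha\tau}h(X^i_\tau)]$. By Proposition
\ref{prop:A1}(a), it therefore holds provided that $q=0$ if $l=c$, and
$p=0$ if $r=d$.

(a) For an optimal strategy and this $h$, equality holds throughout
(\ref{eq:first}). Hence $X^i_\theta\in\Gamma_i$ a.s.\ on
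$\{\theta<\infty\}$, and
$q\,\ME[e^{-\alpha\theta}\varphi_i(X^i_\theta)]=q\varphi_i(x)$. If $l=c$,
then $\varphi_i<\varphi_i(x)$ on $\Gamma_i$, which forces $q=0$. Likewise
$p=0$ if $r=d$.

(b) Since $d_0=d_1=0$, equation (\ref{eq:exit}) holds for all $x$ and $i$.
Applying it at the successive switching times of the stated rule gives
\[
v_i(x)=\ME\Big[\int_0^{\theta_n}e^{-\alpha s}f(X_s,Z_s)\,ds
-\sum_{j=1}^ne^{-\alpha\theta_j}H(X_{\theta_j},\zeta_j)\Big]
+\ME[e^{-\alpha\theta_n}v_{\zeta_n}(X_{\theta_n})].
\]
For $n\ge2$ the $n$th switch takes place at $a^*$ or $b^*$. By
(\ref{eq:hit}), two further switches multiply $\ME[e^{-\alpha\theta_n}]$
by $\psi_0(a^*)\varphi_1(b^*)/(\psi_0(b^*)\varphi_1(a^*))<1$. So
$\theta_n\to\infty$ a.s., and the last term tends to zero. The first term
tends to the payoff of the rule, by (\ref{eq:f}) and monotone convergence
of the costs.
\end{proof}

\section{Examples}\label{sec:example}
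\begin{example}\textbf{Resource extraction: the half-lines are needed.}
Consider the model of \citet{BO1994}, which is Egami's first example, with
the reward normalized as in his formula for $g_1$. On $(0,\infty)$ let
\[
dX_t=(m-\lambda Z_t)X_t\,dt+\sigma X_t\,dB_t,\qquad f(x,z)=(x-K)z,
\]
with $\lambda>0$, $\alpha>m$ and constant switching costs. Then $g_0=0$
and $g_1(x)=x/(\alpha+\lambda-m)-K/\alpha$, so $K_0$ is bounded near $0$.
For any $\beta_1<0$ it follows that $r_0(x)\to+\infty$ as $x\downarrow0$,
whereas $\psi_0(x)\to0$. No line through the origin can therefore majorize
$R_0$ on all of $(0,\infty)$. The reason is that $r_0$ need not equal the
obstacle to the left of $a^*$.

For $(m,\sigma,\lambda,\alpha,K)=(0.01,0.25,0.01,0.05,0.4)$ and
$H\equiv2$, Egami reports $a^*=0.18300$ and $b^*=1.15042$. At these points
the quotients in Corollary \ref{cor:slopes} are approximately $10.81$ and
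$0.695$, in agreement with his slopes.
\end{example}

\begin{example}\textbf{A periodic reward: the ordering is needed.}
Let $\I=\R$, $\alpha=\frac12$, $\sigma_0=\sigma_1=1$, $\mu_0=1$,
$\mu_1=-1$, $f(x,z)=\cos x$ and $H\equiv\frac12$. Then
\[
g_0(x)=\tfrac12(\cos x-\sin x),\quad g_1(x)=\tfrac12(\cos x+\sin x),\quad
\frac{\varphi_1(x)}{\varphi_0(x)}=e^{2x},\quad
\frac{\psi_0(x)}{\psi_1(x)}=e^{-2x}.
\]
The functions $K_0(x)=\sin x-\frac12$ and $K_1(x)=-\sin x-\frac12$ are
bounded, so $l_c=l_d=0$ for every choice of $\beta_0$ and $\beta_1$.

Each $u_i$ is $2\pi$-periodic. It is positive somewhere, since
$u_i\ge K_i$, and hence everywhere by (C1). A positive line is unbounded,
so Proposition \ref{prop:envelope}(b) shows that both switching regions
are nonempty. Thus $\C_0\supseteq\Gamma_1$ is nonempty and periodic, and
the positive periodic function $u_0$ cannot be a multiple of $\psi_0$ on
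$\C_0$. So $l_c=l_d=0$ alone does not give a description by one line for
each regime. Proposition \ref{prop:envelope} still applies, with one line
for each component.
\end{example}

\section{Extensions and conclusions}\label{sec:last}
\subsection{An extension to absorbing boundaries}
Suppose that $c$ is finite and accessible in both regimes, and that
rewards and switching end at the time $\tau_c$ when it is reached. Assume
that the stopped solutions are again given by Borel maps as in the
appendix, and that $f$ and $H$ are continuous on $[c,d)$ with
$H(c,0)+H(c,1)>0$. Define $\psi_i$ and $\varphi_i$ by (\ref{eq:hit}) for
the killed process. Now $\psi_i(c+)=0$ and $0<\varphi_i(c+)<\infty$, so
$F_i$ still maps $\I$ onto $(0,\infty)$. If terms at or after $\tau_c$ are
read as zero, the proofs in Section \ref{subsec:value} are unchanged.

By (\ref{eq:g}) at the exit time from $(c,r)$, for $c<x<r$,
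\[
|g_i(x)|\le\frac{\max_{[c,r]}|f(\cdot,i)|}{\alpha}
\Big(1-\frac{\varphi_i(x)}{\varphi_i(c+)}\Big)
+|g_i(r)|\frac{\psi_i(x)}{\psi_i(r)},
\]
so $g_i(c+)=0$. Proposition \ref{prop:envelope}(c) then shows that the
finite limits $m_i=u_i(c+)$ satisfy
\[
m_0=(m_1-H(c,1))^+,\qquad m_1=(m_0-H(c,0))^+ .
\]
They cannot both be positive, and if one vanishes then so does the other.
Hence $d_0=0$, and Proposition \ref{prop:main} holds with no condition on
$l_c$. An absorbing boundary at $d$ is treated symmetrically. This
recovers Corollary 2.1 of \citet{E2007}.

\subsection{Conclusions}
The linear majorant characterization rests on two inequalities, one from
waiting and one from the first switch. Under the standing assumptions they
show that each function $v_i-g_i$ is the lower envelope of the nonnegative
lines above its obstacle. When the switching regions are ordered and
$l_c=l_d=0$, the part of each obstacle that matters depends on the other
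value function through a single slope, and this is Egami's result. Whether
the regions are ordered must still be decided in each particular model.

\appendix
\section{Summary of Facts on Diffusions and Stopping Times}
Fix a regime $i$ and, in the first two propositions, omit it from the
notation. Let $\tau_y$ be the hitting time of $y$. There are positive
continuous functions $\psi$, strictly increasing, and $\varphi$, strictly
decreasing, such that
\begin{equation}\label{eq:hit}
\ME[e^{-\alpha\tau_y}]=\psi(x)/\psi(y)\quad(x\le y),\qquad
\ME[e^{-\alpha\tau_y}]=\varphi(x)/\varphi(y)\quad(x\ge y).
\end{equation}
At natural boundaries, $\psi(c+)=\varphi(d-)=0$ and
$\psi(d-)=\varphi(c+)=\infty$. See \citet[Section 4.6]{IM1974}.

\begin{proposition}\label{prop:A1}
Let $h=p\psi+q\varphi$.
\begin{itemize}
\item[(a)] If $\tau$ is the exit time from $(l,r)\ni x$, then
$\ME[e^{-\alpha\tau}h(X_\tau)]=h(x)$, provided that $q=0$ if $l=c$, and
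$p=0$ if $r=d$.
\item[(b)] If $p,q\ge0$, then $\ME[e^{-\alpha\tau}h(X_\tau)]\le h(x)$ for
every stopping time $\tau$.
\end{itemize}
\end{proposition}
\begin{proof}
For $x\le r<d$, the process $e^{-\alpha t}\psi(X_t)$ stopped at $\tau_r$
is the bounded martingale $\psi(r)\ME[e^{-\alpha\tau_r}\mid\F_t]$, by
(\ref{eq:hit}) and the Markov property. The same holds for $\varphi$ and
$\tau_l$ when $c<l\le x$. Optional sampling gives (a). It also follows
that $e^{-\alpha t}h(X_t)$ is a local martingale, and hence a
supermartingale if $h\ge0$. This gives (b).
\end{proof}

\begin{proposition}\label{prop:A2}
The function $g(x)=\ME\int_0^\infty e^{-\alpha s}f(X_s)\,ds$ is
continuous, and for every stopping time $\tau$,
\begin{equation}\label{eq:g}
g(x)=\ME\Big[\int_0^\tau e^{-\alpha s}f(X_s)\,ds\Big]
+\ME[e^{-\alpha\tau}g(X_\tau)].
\end{equation}
\end{proposition}
\begin{proof}
The identity is the strong Markov property, and both terms are finite by
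(\ref{eq:f}). Let $\tau$ be the exit time from $(l,r)$, where $l,r\in\I$.
By Proposition \ref{prop:A1}(a), $\ME[e^{-\alpha\tau}g(X_\tau)]$ and
$\ME[e^{-\alpha\tau}]$ are lines in $x\in[l,r]$, equal at the endpoints to
$g$ and to $1$ respectively. The first term in (\ref{eq:g}) is at most
$\max_{[l,r]}|f|\,(1-\ME[e^{-\alpha\tau}])/\alpha$ in absolute value. So
$g$ is right-continuous at $l$ and left-continuous at $r$, and these
points are arbitrary.
\end{proof}

We use two standard facts on measurability. First, existence and pathwise
uniqueness from every starting point give Borel maps $\Phi_i$ such that
any solution of equation $i$, with a possibly random initial value, is
a.s.\ $\Phi_i(X_0,B)$ \citep{K1996}. The controlled process is thus given
between switches by
\begin{equation}\label{eq:rec}
X_{\theta_n+t}=\Phi_{\zeta_n}(X_{\theta_n},B_{\theta_n+\cdot}-B_{\theta_n})_t .
\end{equation}
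Second, call a functional $T$ on path space \emph{optional} if each set
$\{T<t\}$ is measurable with respect to the coordinates up to time $t$. Up
to null sets, the stopping times are exactly the variables $T(B)$ with $T$
optional \citep[Lemma I.1.19]{JS2003}. A strategy can therefore be applied
to any Brownian motion.

\begin{proposition}\label{prop:A3}
Let $\tau$ be a stopping time, and let $B'=B_{\tau+\cdot}-B_\tau$ on
$\{\tau<\infty\}$.
\begin{itemize}
\item[(a)] Let countably many events $A_n\in\F_\tau$ partition
$\{\tau<\infty\}$, and let $w^n$ be strategies. Making no switch before
$\tau$, and applying $w^n$ to $B'$ on $A_n$, is a strategy.
\item[(b)] Let $\tau=\theta_1$ for a strategy started in regime $i$. For
almost every value of $(\tau,B_{\cdot\wedge\tau})$ with $\tau<\infty$, the
times $\theta_2-\tau,\theta_3-\tau,\ldots$, as functions of $B'$, form a
strategy. Its controlled process from $X_\tau$ in regime $1-i$ is
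$X_{\tau+\cdot}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For optional $T$, the event $A_n\cap\{\tau+T(B')<t\}$ is the union
over rational $s>0$ of the events
$A_n\cap\{T(B')<s\}\cap\{\tau+s<t\}$. These lie in $\F_t$, because
$A_n\cap\{T(B')<s\}\in\F_{\tau+s}$.

(b) Write $\theta_j=T_j(B)$ with $T_j$ optional. For a path $\omega$ on
$[0,s]$, let $\omega\oplus\omega'$ be its continuation by the increments
of $\omega'$. Up to time $s+t$ this path involves $\omega'$ only up to
time $t$, so $\omega'\mapsto(T_j(\omega\oplus\omega')-s)^+$ is optional.
On $\{\tau<\infty\}$ we have $B=B|_{[0,\tau]}\oplus B'$, and the two
pieces are independent. By Fubini's theorem, for almost every first piece
these functionals are a.s.\ nondecreasing in $j$ and tend to infinity. The
last assertion follows from (\ref{eq:rec}).
\end{proof}

\end{document}
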